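# A one-vector proof of the Weyl-type relative perturbation bound for general Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $E$ be $n\times n$ Hermitian matrices, and let $\lambda_1\ge\dots\ge\lambda_r$ be the non-zero eigenvalues of $A$. Ma proved that if $k=\|(A^{1/2})^+E(A^{1/2})^+\|\le1$, then $\lambda_{n-r+i}(A+E)\le\lambda_i+k|\lambda_i|$ and $\lambda_i(A+E)\ge\lambda_i-k|\lambda_i|$ for $1\le i\le r$. We prove this by estimating a single Rayleigh quotient, using the spectral theorem, the Cauchy–Schwarz inequality and one dimension count. The polar factorisation, the monotonicity theorem, the interlacing theorem and the non-singular case are not needed. We also deduce Ma's bounds for commuting factorisations, and show that each of the two inequalities is attained.

**Keywords:** Relative perturbation bounds; Hermitian matrices; Rank-deficient matrices; Rayleigh quotient

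**AMS subject classification:** 15A18, 15A42, 15B57

## 1 Introduction

When a Hermitian matrix $A$ is perturbed by a Hermitian matrix $E$, Weyl's bound says that no ordered eigenvalue moves by more than $\|E\|$. This tells us little about eigenvalues much smaller than $\|E\|$. A Weyl-type relative bound instead has the form
$$|\lambda_i(A+E)-\lambda_i(A)|\le k|\lambda_i(A)|.$$
Veselić and Slapničar [9] obtained it under the hypothesis that $|x^*Ex|\le k\,x^*|A|x$ for every $x$, with $k<1$. Versions for self-adjoint operators are in [7, 8]. The constant $k=\|A^{-1/2}EA^{-1/2}\|$ is used by Mathias [5, Theorem 2.3] for positive definite matrices, and by Dopico, Moro and Molera [1, Theorem 2.1] for non-singular Hermitian $A$ when $k\le1$.

For singular $A$, the hypothesis of Veselić and Slapničar forces $E$ to vanish on the kernel of $A$. Ma [4, Theorem 2.1] found a bound without this restriction, in which the pseudo-inverse replaces the inverse and one index is shifted by the nullity of $A$. The only earlier proof of it that we know is the one in [4]. That proof compresses $A+E$ to the range of $A$, treats the compression by the method of [1], and returns to $A+E$ by interlacing. Our aim is to prove the whole theorem in one step, with no intermediate eigenvalue problem.

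Section 2 gives the proof, and then deduces the larger class of bounds in [4, Theorems 2.4 and 2.5]. Section 3 compares the proof with the earlier one and discusses sharpness.

**Preliminaries.** We write $\|\cdot\|$ for the 2-norm and $X^+$ for the Moore–Penrose pseudo-inverse. For Hermitian $M$, $\lambda_i(M)$ is its $i$th largest eigenvalue, counting multiplicity and including zeros. The symbols $\lambda_1\ge\dots\ge\lambda_r$, without an argument, denote the *non-zero* eigenvalues of $A$, which may have either sign.

As in [1, 4], $R=A^{1/2}$ is any normal square root of $A$. Diagonalising $R$ gives orthonormal vectors $v_1,\dots,v_r$ and complex numbers $\rho_j$ with $\rho_j^2=\lambda_j$ such that
$$A=\sum_{j=1}^r\lambda_jv_jv_j^*,\qquad R=\sum_{j=1}^r\rho_jv_jv_j^*,\qquad R^+=\sum_{j=1}^r\rho_j^{-1}v_jv_j^*.$$
Thus $RR^+=R^+R$ is the orthogonal projector onto the span of $v_1,\dots,v_r$. We put $|A|=\sum_j|\lambda_j|v_jv_j^*$.

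## 2 Relative bounds for eigenvalues

### 2.1 The main relative bound

Two familiar ideas enter the proof. One is to choose a test vector by counting dimensions, as in the elementary proofs of the Weyl, Cauchy and Courant–Fischer theorems [3, 6]. The other is to compare $x^*Ex$ with $x^*|A|x$ and use the monotonicity of $t\mapsto t-k|t|$, as in [1, 4, 9]. The point here is that the comparison is needed at only one vector, and this vector can be taken in the range of $A$.

**Theorem 2.1** (Ma [4, Theorem 2.1])**.** *Suppose that $A$ and $E$ are $n\times n$ Hermitian matrices, that $\lambda_1\ge\dots\ge\lambda_r$ are the non-zero eigenvalues of $A$, and that $k=\|(A^{1/2})^+E(A^{1/2})^+\|\le1$. Then every $i\in\{1,\dots,r\}$ satisfies*
$$\lambda_{n-r+i}(A+E)\le\lambda_i+k|\lambda_i| \tag{1}$$
*and*
$$\lambda_i(A+E)\ge\lambda_i-k|\lambda_i|. \tag{2}$$

*Proof.* Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A+E$, in decreasing order of eigenvalue. Since $i-1$ homogeneous linear equations in $i$ unknowns have a non-zero solution, there is a unit vector $x=\sum_{j\le i}c_jv_j$ orthogonal to $u_1,\dots,u_{i-1}$. We have $x^*RR^+=x^*$ and $R^+Rx=x$, so by the Cauchy–Schwarz inequality
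$$|x^*Ex|=|(R^*x)^*(R^+ER^+)(Rx)|\le k\,\|R^*x\|\,\|Rx\|=k\sum_{j\le i}|\lambda_j||c_j|^2. \tag{3}$$
Since $x$ lies in the span of $u_i,\dots,u_n$,
$$\lambda_i(A+E)\ \ge\ x^*(A+E)x\ \overset{(3)}{\ge}\ \sum_{j\le i}\bigl(\lambda_j-k|\lambda_j|\bigr)|c_j|^2\ \ge\ \lambda_i-k|\lambda_i|. \tag{4}$$
The last step holds because $\sum_j|c_j|^2=1$ and the function $t\mapsto t-k|t|$, whose slopes are $1\pm k\ge0$, is non-decreasing. This proves (2).

The pair $-A,-E$ has the same $k$, as the square root $\sqrt{-1}\,R$ of $-A$ shows. For this pair, (2) at the index $r+1-i$ reads $-\lambda_{n-r+i}(A+E)\ge-\lambda_i-k|\lambda_i|$, which is (1). $\square$

### 2.2 Bounds from commuting factorisations

Motivated by a Bauer–Fike type result of Eisenstat and Ipsen [2, Corollary 2.4], Ma also proves (1) and (2) for constants of the form $\|A_1^+EA_2^+\|$. These constants are never smaller than the one in Theorem 2.1, so no further perturbation argument is required. To see this we bound a spectral radius by a norm, the device used in [1, Lemma 2.2] and [4, Theorems 2.2 and 2.4]. Cases (a) and (b) below give Theorems 2.5 and 2.4 of [4] respectively.

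**Theorem 2.2.** *Let $A,E,A_1,A_2$ be $n\times n$ matrices with $A$ and $E$ Hermitian. Assume one of the following:*

*(a) $A=A_1A_2=A_2A_1$;*

*(b) $A_1=P_1S_1$ and $A_2=S_2P_2$, where $S_1,S_2$ are unitary and $|A|=P_1P_2=P_2P_1$.*

*Then*
$$\|(A^{1/2})^+E(A^{1/2})^+\|\le\|A_1^+EA_2^+\|. \tag{5}$$
*Consequently, (1) and (2) hold with $k=\|A_1^+EA_2^+\|$ whenever this number is at most $1$.*

*Proof.* We may assume $r\ge1$. Work in an orthonormal basis extending $v_1,\dots,v_r$, so that $A=D\oplus0$ with $D=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Let $F$ be the leading $r\times r$ block of $E$, and put
$$J=\operatorname{sign}(D),\qquad H=|D|^{-1/2}F|D|^{-1/2}.$$
The matrix $R^+ER^+$ is $H\oplus0$ multiplied on both sides by diagonal unitary matrices. Hence the left side of (5) equals $\|H\|$. In particular, it does not change when $A$ is replaced by $|A|$.

In case (a), $A_1$ and $A_2$ commute with $A$, so they leave each of its eigenspaces invariant. Thus $A_l=B_l\oplus N_l$ for $l=1,2$, where $B_l$ commutes with $J$. Since $B_1B_2=D$, both $B_l$ are invertible and $|D|=B_1JB_2$. The Hermitian matrix $H$ is similar to $|D|^{-1}F=B_2^{-1}JB_1^{-1}F$, and hence to $JB_1^{-1}FB_2^{-1}$. As $\|H\|$ is the spectral radius of $H$,
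$$\|H\|\le\|JB_1^{-1}FB_2^{-1}\|=\|B_1^{-1}FB_2^{-1}\|\le\|A_1^+EA_2^+\|.$$
The last inequality holds because $A_l^+=B_l^{-1}\oplus N_l^+$, which makes $B_1^{-1}FB_2^{-1}$ the leading block of $A_1^+EA_2^+$.

In case (b), apply (a) to $|A|=P_1P_2=P_2P_1$ and use $A_1^+EA_2^+=S_1^*(P_1^+EP_2^+)S_2^*$.

The final assertion follows from Theorem 2.1, since increasing $k$ weakens (1) and (2). $\square$

## 3 Simplicity and sharpness of the main result

### 3.1 Comparison to the earlier proof

Write $\Pi=AA^+$. The proof of Theorem 2.1 in [4] has six steps.

1. A polar factorisation and an auxiliary unitary matrix are used to replace $A^{1/2}$ by $|A|^{1/2}$ in the definition of $k$.
2. This gives the semi-definite inequalities $A-k|A|\le\Pi(A+E)\Pi\le A+k|A|$.
3. The monotonicity theorem turns these into eigenvalue inequalities.
4. The relation between the spectra of $XY$ and $YX$ is used to pass to an $r\times r$ compression of $A+E$. Here $n-r$ zeros must be set aside, and they may lie in the middle of the spectrum.
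5. The interlacing theorem compares the compression with $A+E$.
6. The monotonicity of $t\mapsto t\pm k|t|$ identifies the resulting bounds.

In Section 2.1, line (3) replaces steps 1 and 2, because the Cauchy–Schwarz inequality does not require $R^+ER^+$ to be Hermitian. The choice of $x$ replaces steps 3 to 5. Only the scalar step 6 is kept.

One could also shorten the text of [4] by compressing first and then quoting [1, Theorem 2.1] and interlacing. That moves steps 1, 2, 3 and 6 into a citation. Written out, this route still passes through the eigenvalues of a third matrix, and it needs two dimension counts, one for monotonicity and one for interlacing. The proof above needs one count, and carries it out in full.

**Remark.** The case $k=0$ of Theorem 2.1 already contains Cauchy's interlacing theorem. Let $M$ be Hermitian with leading $r\times r$ block $B$. After adding a real multiple of the identity to $M$, we may assume that $B$ is non-singular. For $A=B\oplus0$ and $E=M-A$ we have $k=0$, and (1) and (2) become
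$$\lambda_{n-r+i}(M)\le\lambda_i(B)\le\lambda_i(M).$$
Any self-contained proof of Theorem 2.1 therefore proves interlacing as well. Ours adds only line (3) and the scalar step 6 to the dimension-count proof of that special case.

### 3.2 Sharpness and the condition $k\le1$

The hypothesis $k\le1$ was used only in the last inequality of (4), to keep the numbers $\lambda_j-k|\lambda_j|$ in order. If we sort them instead, the same proof applies to every $k$. The resulting inequalities are implicit in [4, (9) and (10)], and they cannot be improved.

**Theorem 3.1.** *Let $A$ be an $n\times n$ Hermitian matrix with non-zero eigenvalues $\lambda_1,\dots,\lambda_r$, and let $k\ge0$. Let $\alpha_1\ge\dots\ge\alpha_r$ be the numbers $\lambda_j-k|\lambda_j|$, and $\beta_1\ge\dots\ge\beta_r$ the numbers $\lambda_j+k|\lambda_j|$, in decreasing order. Every Hermitian $E$ with $\|(A^{1/2})^+E(A^{1/2})^+\|\le k$ satisfies*
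$$\lambda_{n-r+i}(A+E)\le\beta_i,\qquad\lambda_i(A+E)\ge\alpha_i\qquad(1\le i\le r).$$
*For each of the two inequalities, some such $E$ gives equality for all $i$.*

*Proof.* Relabel the pairs $(\lambda_j,v_j)$ so that $\lambda_j-k|\lambda_j|=\alpha_j$, and choose $x$ as before. Then (3) still holds and the sum in (4) is at least $\alpha_i$. Passing to $-A,-E$ gives the upper bound.

For equality, take $E_\pm=\pm\bigl(k|A|+t(I-\Pi)\bigr)$ with $t>0$. The matrix $R^+E_\pm R^+=\pm k\sum_j\operatorname{sign}(\lambda_j)v_jv_j^*$ has norm at most $k$. The eigenvalues of $A+E_\pm$ are the numbers $\lambda_j\pm k|\lambda_j|$ together with $n-r$ copies of $\pm t$. For large $t$ we therefore have $\lambda_{n-r+i}(A+E_+)=\beta_i$ and $\lambda_i(A+E_-)=\alpha_i$ for all $i$. $\square$

**Remark.** If $A$ is positive semi-definite, then $\beta_i=(1+k)\lambda_i$, so (1) holds for every $k$. If $A+E$ is also positive semi-definite, then (2) holds for $k>1$ too, because its right side is negative. This recovers [4, Corollary 2.1.1]. In general the condition $k\le1$ cannot be relaxed: for $A=\operatorname{diag}(2,1)$ and $E=-kA$ with $k>1$, we get $\lambda_2(A+E)=2(1-k)<1-k=\lambda_2-k|\lambda_2|$.
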